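# Replacing the Longest Period in the Multi-armed Bandit Problem with Lock-up Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a lock-up bandit, a known schedule divides the $T$ rounds into periods, and one arm must be held throughout each period. Komiyama, Sato and Nakagawa (2013) proved a regret bound of order $\log T+L_{max}$, where $L_{max}$ is the length of the longest period. For every schedule, we replace $L_{max}$ by an explicit effective length. It never exceeds $L_{max}$, and it can equal 1 when $L_{max}$ is almost $T$. A lower bound, also valid for every schedule, shows that our algorithm nearly attains every achievable guarantee of the original form. For logarithmic guarantees, the loss is one arm and a factor polynomial in the number of arms $K$ and in $\log\log T$. For schedules ranging from polynomial to doubly exponential growth, we identify the asymptotically optimal regret as the value of a covering problem. In particular, periods of length $\lceil\rho^n\rceil$ allow the Lai–Robbins constant if and only if $\rho\le K/(K-1)$.

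**Keywords:** Multi-armed bandits, Lock-up periods, Lower bounds

## 1. Introduction

A forecaster in a stochastic bandit problem repeatedly chooses among $K$ arms with unknown reward distributions. Contracts and experimental protocols often fix the times at which this choice may change. Komiyama et al. (2013) modeled such restrictions by lock-up periods. Their main theorem states that a converted UCB algorithm satisfies

$$\mathbb E[\mathbf R]\le\sum_{i\ne i^*}\Big\{\frac{8\log T}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)L_{max}\Delta_i\Big\},\tag{1}$$

where $\mathbf R$ is the regret and $\Delta_i$ is the gap of arm $i$. This bound charges the longest period to every arm, wherever that period lies. It is linear in $T$ in both of the following scenarios.

**Example 1 (Staged release)** Each stage is twice as long as the previous one, so that $L_n=2^n$. We show that two arms can be handled with asymptotically the same regret as without lock-up, whereas three arms cannot.

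**Example 2 (Early contracts)** The schedule begins with $\lceil(\log T)^{2/3}\rceil$ periods of length one and $K$ periods of length $\lceil e^{\sqrt{\log T}}\rceil$. Then come $\lceil\sqrt T\rceil$ periods of length one and a final period containing all remaining rounds. Long periods arrive before any arm can be rejected with confidence $1-1/T$. We nevertheless obtain regret $O(\log T)$.

**Structure of this paper:** Section 2 defines the problem and the effective length, and reviews related works. The results follow in three steps.

1. Section 3 proves a finite-time bound for every schedule, with the effective length in place of $L_{max}$.
2. Section 4 proves a lower bound for every schedule. It also shows that two differences between the upper and lower bounds are unavoidable when the gaps are unknown.
3. Section 5 determines the asymptotically optimal regret on growing schedules.

Section 6 concludes. Complete proofs are in the Appendix.

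## 2. Multi-armed bandit problem with lock-up periods

There are $K\ge2$ arms with independent rewards in $[0,1]$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu_*-\mu_i$, where $\mu_*=\max_j\mu_j$. As in Komiyama et al. (2013), the period lengths $L_1,\dots,L_N$ are known in advance. In period $n$ the forecaster chooses an arm $I_n$, possibly at random, and observes $L_n$ of its rewards.

### 2.1. Round-wise and period-wise notation

Period $n$ ends at round $f_n=L_1+\dots+L_n$, with $f_0=0$ and $T=f_N$. Let $T_i(t)$ be the number of plays of arm $i$ up to round $t$. The regret is $\mathbf R=\sum_i\Delta_iT_i(T)$.

We draw an infinite i.i.d. reward sequence for each arm in advance, and write $\hat\mu_{i,s}$ for the mean of the first $s$ rewards of arm $i$. We use the constants

$$\ell=\lceil\log(2KT^2)\rceil,\quad J=\lceil\log_2\ell\rceil,\quad\lambda=\log(2KJ\ell),\quad\kappa=(J+4\sqrt\lambda)^2 .$$

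For fixed $K$, $\kappa$ is of order $(\log\log T)^2$.

### 2.2. Period ordering and effective length

For a set $S$ of periods, let $L(S)$ be its total length. Its *trimmed length* $\operatorname{tr}(S)$ is the total length left after deleting its $K-1$ longest periods. Trimming accounts for the fact that arms cannot share a period. The function $\operatorname{tr}$ is monotone, and $\operatorname{tr}(S\setminus U)\ge\operatorname{tr}(S)-L(U)$.

Three quantities describe the order of the periods.

- $n(x)$ is the first period longer than $x$, or $\infty$ if there is none.
- $D_n(x)=\operatorname{tr}\{k<n:L_k\le x\}$ measures the exploration possible in short periods before period $n$.
- The *recovery time* $H_n$ is the first $f_k$ with $\operatorname{tr}\{n+1,\dots,k\}\ge2K\ell f_n$, or $T$ if there is none. It is nondecreasing in $n$, and $H_n\ge f_n$.

For $n\ge n(x)$, put

$$z_n(x)=\min\{\ell,\ \kappa\log(eH_n/x)\}.$$

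This is at least 1 and nondecreasing in $n$.

**Definition 1 (Effective length)** *For $\Delta>0$, $\Lambda(\Delta)$ is the least positive integer $x$ such that*

$$\Delta^2D_n(x)\ge192K\,z_n(x)\qquad\text{for all }n(x)\le n\le N.\tag{2}$$

Thus $\Lambda(\Delta)$ is the smallest $x$ for which the periods of length at most $x$ supply enough samples early enough.

**Remark 2** The function $\Lambda$ is nonincreasing. Condition (2) is empty for $x=L_{max}$, so $\Lambda(\Delta)\le L_{max}$. Moreover, since $z_n\le\ell$,

$$\operatorname{tr}\{1,\dots,k\}\ge192K\ell/\Delta^2\quad\Longrightarrow\quad\Lambda(\Delta)\le\max(L_1,\dots,L_k).\tag{3}$$

Fix $K$ and $\Delta$. In Example 1, (3) gives $\Lambda(\Delta)=O(\log T)$.

In Example 2, $\Lambda(\Delta)=1$ for large $T$, which is far below what (3) gives. Indeed, for $n\ge n(1)$ and until $\log^2T$ unit periods have passed, we have $z_n(1)=O(\kappa\sqrt{\log T})$ and $D_n(1)\ge(\log T)^{2/3}-K$. Afterwards $D_n(1)\ge\log^2T-K$ and $z_n(1)\le\ell$.

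### 2.3. Related works

Besides (1), Komiyama et al. (2013) proposed BaR, which plays an empirically best arm in a user-chosen number of the longest periods. The idea of exploiting in long periods is theirs. Committing bandits (Bui et al., 2011) treat a single long final period. Opportunistic bandits (Wu et al., 2018) explore when a round's weight is small, but the weight does not change the number of observations.

In batched bandits, several arms may share a batch. For two arms and any grid, Perchet et al. (2016, Proposition 1) bound the regret through the first grid point after a sample-size threshold. This is the batched analogue of (3). They and Gao et al. (2019) prove lower bounds by a testing argument at each batch, a pattern that we follow.

Qiao and Wu (2026) study imposed batch schedules. They obtain regret $O(\alpha^2\log(KT)\sum_i1/\Delta_i)$, where $\alpha$ is the largest ratio of a batch length to the elapsed time. Their stochastic algorithm also mixes arms within a batch, so it does not apply under lock-up. Delayed-feedback bounds (Joulani et al., 2013) have an additive term of the same type as (1). We know of no earlier gap-dependent bound for lock-up bandits that is nearly optimal on every schedule.

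Our first algorithm builds on elimination with halving accuracies (Even-Dar et al., 2006; Auer and Ortner, 2010) and on the least-loaded rule of machine scheduling (see Woeginger, 1997). Our second uses the estimate, plan and verify design found in Lattimore and Szepesvári (2017) and Jin et al. (2021).

## 3. Provisional elimination

Provisional elimination (PE) sets an arm aside as soon as the schedule requires it, even on weak evidence. It continues to sample that arm in short periods, and withdraws the decision if an estimate changes abruptly.

### 3.1. Levels and checkpoints

Level $r=1,2,\dots$ works at accuracy $2^{-r}$. Its length threshold, full sample size and pilot sample size are

$$x_r=\Lambda(2^{3-r}),\qquad m_r=2\ell\,4^r,\qquad p_r=\lceil2\cdot4^rz_{n(x_r)}(x_r)\rceil,$$

with $p_r=m_r$ if $n(x_r)=\infty$. The thresholds $x_r$ are nondecreasing, and $2\cdot4^r\le p_r\le m_r$.

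The *checkpoints* of level $r$ are those numbers $\min(2^jp_r,m_r)$, $j\ge1$, that exceed $p_r$. There are at most $J$ of them. For a checkpoint $s$, let $s^-$ be the preceding checkpoint, or $p_r$ for the first one. Arm $i$ *jumps* at $s$ if

$$|\hat\mu_{i,s}-\hat\mu_{i,s^-}|>\eta_r(s):=\sqrt{\frac1{4\kappa4^r}+\frac\lambda{2s}} .$$

Each level is either *provisional*, with working size $w_r=p_r$, or *strict*, with $w_r=m_r$.

**Algorithm 1: PE**

Initially all levels are provisional. In each period $n$, do the following.

1. **Filter.** Start with $A_1=\{1,\dots,K\}$. For $r=1,2,\dots$, as long as every arm of $A_r$ has at least $w_r$ samples, put
$$A_{r+1}=\Big\{i\in A_r:\hat\mu_{i,w_r}\ge\max_{j\in A_r}\hat\mu_{j,w_r}-2^{1-r}\Big\}.$$
Let $q$ be the first level that lacks samples. Put $A_r=A_q$ for $r>q$.
2. **Play.** All arms of $A_q$ are eligible. An arm of $A_r\setminus A_{r+1}$ is eligible if $L_n\le x_r$ and it has fewer than $m_r$ samples. Play an eligible arm with the fewest samples.
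3. **Check.** After the period, a provisional level $r$ raises an *alarm* if $I_n\in A_r$ and, during the period, the sample count of $I_n$ reached a checkpoint of level $r$ at which $I_n$ jumps. All levels $r'\ge r$ with $4^{r'}\le f_n$ then become strict permanently.

### 3.2. Regret bound

**Theorem 3 (Regret upper bound of PE)** *For every schedule and all reward distributions on $[0,1]$, PE satisfies*

$$\mathbb E[\mathbf R]\le\sum_{i:\Delta_i>0}\Big\{\frac{128\,\ell}{\Delta_i}+2\Lambda(\Delta_i)\,\Delta_i\Big\}.\tag{4}$$

**Proof sketch:** The tolerances $\eta_r(s)$ add up to at most $2^{-r-1}$, so an inaccurate pilot estimate almost always entails a jump. Condition (2) gives a deadline by which that jump is observed and the lost exploration is recovered. The probability of the jump is small enough to pay for every round up to this deadline. The Appendix gives the details.

The numerical constant in the first term of (4) is larger than in (1). The gain is in the second term, and Section 5 deals with sharp constants.

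## 4. How much the bound can be improved

Let $\underline\Lambda(\Delta)$ be the least positive integer $x$ such that

$$\Delta^2D_n(x)\ge\log(ef_n/x)\qquad\text{for all }n(x)\le n\le N.\tag{5}$$

Here $D_n$ is still defined by deleting $K-1$ periods.

**Theorem 4 (Regret lower bound)** *Let $0<\Delta\le1/4$. For every schedule and every policy for $K+1$ arms, even one that knows $\Delta$, there is a Bernoulli instance with one optimal arm and all other gaps in $\{\Delta,2\Delta\}$ on which*

$$\mathbb E[\mathbf R]\ge\frac{\Delta\,\underline\Lambda(5\Delta)}{23K^2}.$$

Say that a policy has an *$(a,b)$-guarantee* on a schedule if, on all Bernoulli instances,

$$\mathbb E[\mathbf R]\le\sum_{i:\Delta_i>0}(a/\Delta_i+b\Delta_i).$$

Bound (1) has this form. The next result shows that PE competes with all such guarantees at once.

**Corollary 5 (Near-optimality on every schedule)** *Suppose that, on a given schedule, some policy for $K+1$ arms has an $(a,b)$-guarantee with $a\ge\ell$ and $b\ge0$. Then PE for $K$ arms has an $(a',b')$-guarantee with*

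$$a'=O\big(K^4\kappa\,a\log(Ka)\big),\qquad b'=O(K^3b),$$

*where the implied constants are universal.*

For fixed $K$ and $a$ polylogarithmic in $T$, the loss is $O((\log\log T)^3)$ in $a$ and a constant in $b$.

Apart from its constant, its factor $K$ and its cap at $\ell$, condition (2) differs from (5) in two ways. It contains $\kappa$, and it has $H_n$ in place of $f_n$. Both are necessary.

**Proposition 6 (Cost of unknown gaps)** *Let $K=2$, and change the definition of $z_n$ in one of the following ways:*

*(a) replace $\kappa$ by a quantity that is $o((\log\log T)^2)$;*

*(b) replace $H_n$ by $f_n$.*

*Then no policy satisfies (4) on all schedules and instances, even if the right side is multiplied by a constant.*

In particular, $(\log\log T)^2$ is the correct order of $\kappa$ in Theorem 3.

## 5. Optimal regret on growing schedules

Fix $K$ and an infinite schedule, and let $N\to\infty$ with $T=f_N$. The policy may depend on $N$. Rewards are Bernoulli with means in $(0,1)$, and $d_i=\operatorname{kl}(\mu_i,\mu_*)$ is the Bernoulli Kullback–Leibler divergence. A policy is *consistent* if its expected regret is at most $T^{o(1)}$ on every instance.

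Call the schedule *tempered* if, for some $\beta\ge1$ and all large $n$,

$$f_{n-1}^{1/\beta}\le L_n\le f_{n-1}^{\beta}.$$

Monotonicity is not required. Examples are $\lceil n^\alpha\rceil$ with $\alpha>0$, $\lceil\rho^n\rceil$ with $\rho>1$, $n!$ and $2^{2^n}$. On every tempered schedule, bound (1) is polynomial in $T$.

For an instance $\nu$ with a unique optimal arm $i^*$, define

$$C_\nu(y)=\min\Big\{\sum_{i\ne i^*}\Delta_iL(S_i):\ S_i\text{ disjoint finite sets of periods},\ d_iL(S_i)\ge y\Big\}.$$

This is a minimum-cost variant of bin covering (Assmann et al., 1984). Its fractional relaxation has value $y\sum_{i\ne i^*}\Delta_i/d_i$, the expression of Lai and Robbins (1985).

**Theorem 7 (Asymptotically optimal regret)** *Let the schedule be tempered, and let $\nu$ range over instances with a unique optimal arm.*

*(i) Every consistent policy satisfies $\mathbb E[\mathbf R]\ge(1-o(1))\,C_\nu(\gamma\log T)$ for every $\nu$ and every $\gamma\in(0,1)$.*

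*(ii) One consistent policy satisfies $\mathbb E[\mathbf R]\le(1+o(1))\,C_\nu(\gamma\log T)$ for every $\nu$ and every $\gamma>1$.*

The factor $\gamma$ is kept inside $C_\nu$ because this function has jumps. The theorem tells us exactly when lock-up is asymptotically free.

**Corollary 8 (Attainability of the Lai–Robbins constant)** *Let the schedule be tempered, and put $F(x)=\sum_{n:L_n\le x}L_n$. There is a consistent policy with*

$$\mathbb E[\mathbf R]=(1+o(1))\sum_{i\ne i^*}\frac{\Delta_i}{d_i}\log T$$

*on every instance with a unique optimal arm if and only if*

$$\liminf_{x\to\infty}F(x)/x\ge K-1.\tag{6}$$

For $L_n=\lceil n^\alpha\rceil$ the lower limit is infinite, so lock-up is free for every $K$. For $L_n=\lceil\rho^n\rceil$ it equals $1/(\rho-1)$, so lock-up is free exactly when $\rho\le K/(K-1)$.

The greedy argument for sufficiency extends the classical subsum argument of Kakeya (1914). The same critical ratio occurs for overlapping Sierpiński simplices (Broomhead et al., 2004).

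## 6. Conclusion and future works

The cost of lock-up is governed by the length of the periods that must be used for exploration, which can be much smaller than $L_{max}$. We have determined this cost approximately for every schedule, and with sharp asymptotic constants for tempered schedules.

Our lower bound for arbitrary schedules uses one additional arm, and the comparison in Corollary 5 loses polynomial factors in $K$. Removing these losses remains open. Unlike converted UCB, our algorithms use the announced schedule. The best guarantee when lengths are revealed one at a time is also open.

## Appendix: Proofs

### Sample counts of PE

**Lemma 9** *If arm $i$ is eligible in every period of $S\subseteq\{1,\dots,n-1\}$, then $KT_i(f_{n-1})\ge\operatorname{tr}(S)$.*

**Proof** When an arm $j\ne i$ starts its last period in $S$, it has no more samples than arm $i$ has at that time. Hence its other periods in $S$ have total length at most $T_i(f_{n-1})$. The periods of $S$ given to $i$ obey the same bound. So deleting at most $K-1$ periods from $S$ leaves length at most $KT_i(f_{n-1})$. ■

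Jumps are properties of the reward sequences, whether or not they are observed. Define

$$Y_r=x_r\sum_{i=1}^K\ \sum_{s\text{ checkpoint of level }r}\exp\Big(\frac s{2\kappa4^r}\Big)\,\mathbb I\{i\text{ jumps at }s\}.$$

We write $A_r^{(n)}$ and $q^{(n)}$ for the values computed in period $n$.

**Lemma 10** *Fix a level $r$ and a period $n$.*

*(a) If level $r$ is provisional in period $n$ and $n\ge n(x_r)$, then $T_i(f_{n-1})\ge2\cdot4^rz_n(x_r)$ for all $i\in A_r^{(n)}$.*

*(b) If level $r$ is provisional in period $n$ and some $i\in A_r^{(n)}$ jumps at a checkpoint of level $r$, then $H_n\le Y_r$.*

*(c) If level $r$ is strict in period $n$ and $q^{(n)}=r$, then $f_n\le Y_1+\dots+Y_r$.*

**Proof** Let $k<n$ be the last period after which some level at most $r$ raised an alarm, with $k=0$ if there is none. The sizes $w_1,\dots,w_r$ are the same in periods $k+1,\dots,n$, and sample counts only grow. By induction on the level, any level at most $r$ that filters in a period $h\in(k,n]$ also filters in period $n$, with the same input and output. Therefore, for $k<h\le n$,

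$$A_r^{(n)}\subseteq A_r^{(h)},\qquad\text{and}\qquad q^{(n)}\le r\ \Longrightarrow\ q^{(h)}\le r.\tag{7}$$

Also, if level $r$ is provisional in period $n$, then $f_k<4^r$.

(a) If $T_i(f_{n-1})\ge m_r$, the claim follows from $z_n\le\ell$. Otherwise arm $i$ was eligible in every period $h\in(k,n)$ with $L_h\le x_r$. This follows from (7), because $x_{r'}\ge x_r$ and $m_{r'}\ge m_r$ for $r'\ge r$.

Condition (2) with $\Delta=2^{3-r}$ reads $D_n(x_r)\ge3K4^rz_n(x_r)$. Lemma 9 now gives

$$KT_i(f_{n-1})\ge D_n(x_r)-f_k\ge2K4^rz_n(x_r).$$

(b) Let $s$ be the checkpoint. We first show that $T_i(f_{n-1})<s$. Otherwise the count of arm $i$ reached $s$ in some period $h<n$. Then $f_h\ge s>4^r>f_k$, so $h>k$, and $i\in A_r^{(h)}$ by (7). Level $r$ would have raised an alarm after period $h$, contradicting the choice of $k$.

Since the level has a checkpoint, $n(x_r)$ is finite. Put $n'=\max\{n,n(x_r)\}$. Then

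$$2\cdot4^rz_{n'}(x_r)<s\le2\ell\,4^r.$$

The first inequality follows from (a) if $n\ge n(x_r)$, and from $s>p_r$ otherwise. Thus $z_{n'}(x_r)<\ell$, so $z_{n'}(x_r)=\kappa\log(eH_{n'}/x_r)$. It follows that

$$H_n\le H_{n'}\le x_r\exp\big(s/(2\kappa4^r)\big)\le Y_r.$$

(c) Strictness implies $k\ge1$ and $4^r\le f_k$. Some $i\in A_r^{(n)}$ has $T_i(f_{n-1})<m_r\le2\ell f_k$. By (7), this arm was eligible in all periods $h\in(k,n)$. Lemma 9 gives $\operatorname{tr}\{k+1,\dots,n-1\}<2K\ell f_k$, and so $f_n\le H_k$.

An alarm was raised after period $k$ by some level $r'\le r$. Part (b), applied to level $r'$ and period $k$, gives $H_k\le Y_{r'}$. ■

### Proof of Theorem 3

Fix a suboptimal arm $i$, and choose $r$ with $4\cdot2^{-r}<\Delta_i\le8\cdot2^{-r}$. Then $m_r\le128\ell/\Delta_i^2$ and $x_r\le\Lambda(\Delta_i)$. It suffices to prove

$$\mathbb E[T_i(T)]\le m_r+2x_r.$$

We may assume $m_r<T$, which implies $r\le\min(\ell,T)$. Put $Y=Y_1+\dots+Y_r$.

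*Step 1: the cost of jumps.* For a checkpoint $s$ of level $r'$, the difference $\hat\mu_{j,s}-\hat\mu_{j,s^-}$ is a linear combination of independent rewards and has mean zero. Its squared coefficients sum to $1/s^--1/s\le1/s$. By Hoeffding's inequality, a jump has probability at most

$$2\exp\big(-2s\,\eta_{r'}(s)^2\big)=2\exp\Big(-\frac s{2\kappa4^{r'}}-\lambda\Big).$$

Hence $\mathbb E[Y_{r'}]\le2KJe^{-\lambda}x_{r'}=x_{r'}/\ell$, and $\mathbb E[Y]\le x_r$.

*Step 2: accuracy.* Let $\xi$ be the event that $|\hat\mu_{j,m_{r'}}-\mu_j|\le2^{-r'-1}$ for all arms $j$ and all $r'\le r$. Hoeffding's inequality gives $\mathbb P(\xi^c)\le2Kre^{-\ell}\le1/T$.

If level $r'$ has checkpoints, then $p_{r'}<m_{r'}$, and so $p_{r'}\ge2\kappa4^{r'}$. Its checkpoints are successively larger than $p_{r'},2p_{r'},4p_{r'},\dots$, so $\sum_ss^{-1/2}\le4p_{r'}^{-1/2}$. Consequently

$$\sum_s\eta_{r'}(s)\le\frac{2^{-r'}(J+4\sqrt\lambda)}{2\sqrt\kappa}=2^{-r'-1}.$$

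On $\xi$, an arm $j$ with no jump at level $r'$ therefore satisfies $|\hat\mu_{j,p_{r'}}-\mu_j|\le2^{-r'}$.

*Step 3: plays after round $Y$.* Assume $\xi$, and suppose that $I_n=i$ and $f_n>Y$. We claim that

$$T_i(f_{n-1})<m_r\qquad\text{and}\qquad L_n\le x_r.\tag{8}$$

All sets below refer to period $n$. Since $H_n\ge f_n>Y$, Lemma 10(b) shows that no arm of $A_{r'}$ jumps at a provisional level $r'\le r$. By Step 2, every estimate used by a level $r'\le r$, provisional or strict, is accurate to $2^{-r'}$. Each such level retains every optimal arm. If $q>r$, then $i\notin A_{r+1}$, because $\Delta_i>4\cdot2^{-r}$. So one of two cases holds.

- Arm $i$ lies in $A_{r'}\setminus A_{r'+1}$ for some $r'\le r$. Then (8) follows from the eligibility rule.
- We have $q\le r$ and $i\in A_q$. Some arm of $A_q$ has fewer than $w_q\le m_r$ samples, and therefore so does the played arm $i$. By Lemma 10(c), level $q$ is provisional. If $L_n>x_q$, Lemma 10(a) would give every arm of $A_q$ at least $p_q=w_q$ samples, a contradiction. Thus $L_n\le x_q\le x_r$.

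This proves (8). Considering the last period in which arm $i$ is played, we obtain $T_i(T)\le\max\{Y,\ m_r-1+x_r\}$ on $\xi$. Therefore

$$\mathbb E[T_i(T)]\le\mathbb E[Y]+m_r-1+x_r+T\,\mathbb P(\xi^c)\le m_r+2x_r.\qquad■$$

### Change of measure

We use the following standard inequality.

**Lemma 11** *Let two Bernoulli instances differ only in the mean of one arm, which is $\theta$ in the first and $\theta'\in[1/4,3/4]$ in the second. If an event $E$ depends on that arm's reward sequence only through its first $s$ entries, then*

$$\mathbb P_{\theta'}(E)\ge\mathbb P_\theta(E)^2\exp\big(-6s(\theta-\theta')^2\big).$$

**Proof** Let $Z$ be the likelihood ratio of these $s$ rewards. By the Cauchy–Schwarz inequality, $\mathbb P_\theta(E)^2\le\mathbb P_{\theta'}(E)\,\mathbb E_{\theta'}[Z^2]$. Moreover,

$$\mathbb E_{\theta'}[Z^2]=\Big(1+\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\Big)^s\le\exp\big(6s(\theta-\theta')^2\big).\qquad■$$

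### Proof of Theorem 4

Number the arms $0,\dots,K$. In instance $\nu^0$, arm 0 has mean $1/2$ and the others have mean $1/2-\Delta$. For $i\ge1$, instance $\nu^i$ raises the mean of arm $i$ to $1/2+\Delta$.

Let $M$ be the largest expected number of suboptimal plays among these instances. The first period alone shows that $M\ge1/2$. Put $x=\lceil22K^2M\rceil\le23K^2M$, and fix $n$ with $n(x)\le n\le N$.

Let $E$ be the event that arms $1,\dots,K$ together receive at most $x/2$ rounds in periods $1,\dots,n$. By Markov's inequality, $\mathbb P_{\nu^0}(E)\ge1/2$. On $E$, these arms receive only periods of length at most $x$ up to period $n$. At least one of these $K$ arms receives none of the $K-1$ periods deleted in the definition of $D_n(x)$. Hence, for some $i\ge1$, the event

$$E_i=E\cap\{T_i(f_{n-1})\le D_n(x)\}$$

has probability at least $1/(2K)$ under $\nu^0$.

The choice $I_n$ precedes the rewards of period $n$, so $E_i$ depends on the rewards of arm $i$ only through the first $D_n(x)$. On $E_i$, arm 0 is played at least $f_n-x/2\ge f_n/2$ times, and it is suboptimal in $\nu^i$. Lemma 11 gives

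$$M\ge\frac{f_n}{8K^2}\exp\big(-24\Delta^2D_n(x)\big).$$

Since $x\ge8eK^2M$, this implies $(5\Delta)^2D_n(x)\ge\log(ef_n/x)$. As $n$ was arbitrary, $\underline\Lambda(5\Delta)\le x\le23K^2M$. The instance attaining $M$ has expected regret at least $\Delta M$. ■

### Proof of Corollary 5

On the instances of Theorem 4, the assumed guarantee is at most $K(a/\Delta+2b\Delta)$. For $u\ge1$, take $5\Delta=u^{-1/2}$. This gives

$$\underline\Lambda(u^{-1/2})\le X(u):=\lceil575K^3(au+b)\rceil.$$

Condition (5) is preserved when $x$ increases. Therefore

$$D_n(x)\ge u\log(ef_n/x)\qquad\text{for }x=X(u)\text{ and all }n(x)\le n\le N.\tag{9}$$

We first bound $H_n$. Put $u=3K\ell f_n$ and $x=X(u)$. Let $k$ be the first index with $\operatorname{tr}\{1,\dots,k\}\ge u$, or $N$ if there is none. Since $u-f_n\ge2K\ell f_n$, we have $H_n\le f_k$.

If $n(x)$ is finite, (9) at period $n(x)$ shows that $k<n(x)$. So in every case the first $k$ periods have length at most $x$, and

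$$H_n\le f_k\le u+Kx=O\big(K^5(a\ell f_n+b)\big).$$

Now let $x\ge b$ be arbitrary and $n\ge n(x)$. Then $f_n>b$, and so $H_n=O(K^5a^2f_n)$. For a universal constant $c\ge1$, it follows that

$$\log(eH_n/x)\le c\log(Ka)\log(ef_n/x).$$

Given a gap $\Delta\le1$, take $u=192cK\kappa\log(Ka)/\Delta^2$. By (9), $x=X(u)$ satisfies (2), so $\Lambda(\Delta)\le X(u)$. Substituting this in (4) proves the claim. ■

### Proof of Proposition 6

Suppose that a policy satisfies the modified bound. Arm 1 is Bernoulli with mean $1/2$, and arm 2 is Bernoulli with mean $\theta$. Let $B$ be a large integer. In both constructions $T=\Theta(2^B)$ and $\ell=\Theta(B)$. Implication (3) remains valid under either modification.

**(a)** Put

$$g=\lfloor(\log_2B)/16\rfloor,\qquad\delta=1/(16g),\qquad j_0=\lceil3\log_2B\rceil.$$

The schedule consists of blocks $j=1,\dots,B$. Block $j$ has $g^2$ unit periods, followed, if $j\ge j_0$, by one long period of length $2^j$.

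For a period $n$ in block $j\ge j_0$, we have $H_n=O(B2^j)$, so $\log(eH_n)=O(j)$. Also $D_n(1)\ge g^2(j-1)-1$. The modified $\kappa$ is $o(g^2)$, so the modified effective length at gap $1/4$ equals 1. By (3), it is at most $2^{j_0+1}=O(B^3)$ at every gap of at least $\delta$. Thus the expected number of suboptimal plays is $O(B)$ at $\theta=1/4$, and at most $B^4$ whenever $|\theta-1/2|\ge\delta$.

Let $E_j$ be the event that arm 2 receives no long period in blocks $1,\dots,j$. It depends on the rewards of arm 2 only through the first $g^2j$. By Markov's inequality, $\mathbb P_{1/4}(E_B)\ge1/2$.

Suppose that $\mathbb P_\theta(E_B)\ge2^{-y}$ for an integer $y$ with $4\log_2B\le y\le B/5$. If $\theta'\in[1/4,3/4]$ and $|\theta'-\theta|\le2\delta$, Lemma 11 gives

$$\mathbb P_{\theta'}(E_{5y})\ge2^{-2y}e^{-120y/256}\ge2^{-3y}.\tag{10}$$

If also $\theta'\le1/2-\delta$, then arm 2 is suboptimal, and $\mathbb P_{\theta'}(E_{5y}\setminus E_B)\le B^42^{-5y}\le2^{-4y}$. Hence $\mathbb P_{\theta'}(E_B)\ge2^{-4y}$.

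Start at $\theta=1/4$ with $y=\lceil4\log_2B\rceil$, and take $4g-1$ steps of size $\delta$ to reach $1/2-\delta$. Each step multiplies $y$ by 4. Since $4^{4g}\le\sqrt B$, the condition $y\le B/5$ holds throughout.

Finally, apply (10) with $\theta'=1/2+\delta$. On $E_{5y}$, the now suboptimal arm 1 receives a period of length $2^{5y}$. Its expected number of plays is at least $2^{2y}>B^4$, a contradiction.

**(b)** The schedule has $\lceil\sqrt B\rceil$ unit periods, two periods of length $B^2$, then $cB$ unit periods, and a last period of length $2^B$. Here $c$ is a sufficiently large integer constant.

Before the last period, $\kappa\log(ef_n)=O(\log^3B)$, while $D_n(1)\ge\sqrt B-1$ for $n\ge n(1)$. At the last period, $D_N(1)\ge cB$. So the modified effective length at gap $1/4$ equals 1. At gap $\delta=B^{-1/4}$ it is at most $B^2$, by (3). The expected numbers of suboptimal plays at these two gaps are thus $O(B)$ and $O(B^2)$.

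Let $E'$ be the event that arm 2 receives neither period of length $B^2$. Let $E\subseteq E'$ be the event that it does not receive the last period either.

We have $\mathbb P_{1/4}(E')\ge1/2$, and $E'$ depends on only $\lceil\sqrt B\rceil$ rewards of arm 2. Lemma 11 gives $\mathbb P_{1/2-\delta}(E')\ge e^{-O(\sqrt B)}$. Since $\mathbb P_{1/2-\delta}(E'\setminus E)=O(B^22^{-B})$, also $\mathbb P_{1/2-\delta}(E)\ge e^{-O(\sqrt B)}$.

The event $E$ depends on $O(B)$ rewards of arm 2. A second use of Lemma 11 gives $\mathbb P_{1/2+\delta}(E)\ge e^{-O(\sqrt B)}$. The expected number of suboptimal plays at $\theta=1/2+\delta$ is then at least $2^Be^{-O(\sqrt B)}$, a contradiction. ■

### Proof of Theorem 7

Write $\tau=\log T$.

**(i)** We use the argument of Lai and Robbins (1985). Fix $i\ne i^*$ and $\gamma'\in(\gamma,1)$. Choose $\mu'\in(\mu_*,1)$ with $\gamma\operatorname{kl}(\mu_i,\mu')/d_i<\gamma'$, and let $\mathbb P'$ refer to the instance in which arm $i$ has mean $\mu'$.

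Put $s=\lfloor\gamma\tau/d_i\rfloor$ and $E=\{T_i(T)\le s\}$. This event depends on the rewards of arm $i$ only through the first $s$. By the law of large numbers, their log-likelihood ratio is at most $\gamma'\tau$ with $\mathbb P$-probability $1-o(1)$. Thus

$$\mathbb P(E)\le T^{\gamma'}\mathbb P'(E)+o(1).$$

Consistency and Markov's inequality give $\mathbb P'(E)\le T^{-1+o(1)}$, so $\mathbb P(E)\to0$. With probability $1-o(1)$, the sets of periods given to the suboptimal arms are therefore feasible for $C_\nu(\gamma\tau)$. On that event, $\mathbf R\ge C_\nu(\gamma\tau)$.

**(ii)** For large $n$, temperedness gives $f_n\le f_{n-1}^{\beta+1}$ and $f_n\le2L_n^\beta$. It also gives $L_n\ge y$ whenever $f_{n-1}\ge y^\beta$. So there is a constant $B$ with the following two properties for all large $y$.

- (F1) Some $K$ consecutive periods, each of length at least $y$, start after round $y$ and end by round $y^B$.
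- (F2) Every period of length at most $y$ ends by round $y^B$.

Put $\eta=1/\log\tau$. For large $N$, the policy has three stages.

1. **Estimate.** Take the periods of (F1) with $y=\tau^{1/(2B)}$, and give one to each arm. Play arm 1 before them. This stage ends by round $\sqrt\tau$. Let $\tilde\mu_i$ be the empirical means and $j$ a maximizing arm. If $\tilde\mu_j-\tilde\mu_i\le4\eta$ for some $i\ne j$, run PE afresh on the remaining schedule.

2. **Cover.** Otherwise put $n_j=\lceil\tau^2\rceil$ and, for $i\ne j$,
$$n_i=\big\lceil\tau/\operatorname{kl}(\tilde\mu_i+\eta,\ \tilde\mu_j-2\eta)\big\rceil.$$
Choose disjoint sets $S_i$, $i\ne j$, with $L(S_i)\ge n_i+\sqrt\tau$ that minimize $\sum_{i\ne j}(\tilde\mu_j-\tilde\mu_i)L(S_i)$. Play $i$ in the periods of $S_i$ that have not yet passed, and play $j$ elsewhere. Continue until every arm $i$, including $j$, has $n_i$ new samples.

3. **Verify.** If, for every $i$, the mean of the first $n_i$ new samples is within $\eta$ of $\tilde\mu_i$, play $j$ to the end. Otherwise run PE afresh on the remaining schedule.

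*Duration.* By Pinsker's inequality, $n_i+\sqrt\tau\le\tau^2$ for $i\ne j$. By (F1), the minimum in Stage 2 is at most $\tau^{2B}$. All weights exceed $4\eta$, so every selected period has length at most $\tau^{2B+1}$. By (F2) and (F1), Stage 2 ends by a deterministic round $\tau^{O(1)}$, which is before $T$.

By (F1) again, the remaining schedule has a prefix of total length $\tau^{O(1)}$ and trimmed length at least $\tau^2$. Theorem 3 and (3) show that either call of PE has conditional expected regret $\tau^{O(1)}$ on each fixed instance.

*Wrong commitments.* Condition on Stage 1, and suppose that $j$ is suboptimal. If $\mu_j<\tilde\mu_j-2\eta$, Hoeffding's inequality shows that arm $j$ passes verification with probability at most $e^{-2\eta^2\tau^2}\le1/T$.

Otherwise an optimal arm $i\ne j$ has $\mu_i>\tilde\mu_j-2\eta$. By Chernoff's bound, it passes with probability at most

$$\exp\big(-n_i\operatorname{kl}(\tilde\mu_i+\eta,\tilde\mu_j-2\eta)\big)\le1/T.$$

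Wrong commitments thus contribute at most 1 to the expected regret. The total is $\tau^{O(1)}$ on every instance, so the policy is consistent.

*Leading term.* Let the optimal arm be unique. Except with probability $2K\exp(-\eta^2\tau^{1/(2B)}/2)$, all Stage 1 estimates are accurate to $\eta/2$. On this event, for large $N$, the policy enters Stage 2 with $j=i^*$. Uniformly on the event, for $i\ne j$,

$$\tilde\mu_j-\tilde\mu_i=(1+o(1))\Delta_i,\qquad n_i+\sqrt\tau=(1+o(1))\,\tau/d_i.$$

For fixed $\gamma>1$, an optimal solution for $C_\nu(\gamma\tau)$ is then feasible in Stage 2. So that stage has regret at most $(1+o(1))C_\nu(\gamma\tau)$. Verification fails with conditional probability $\exp(-\Omega(\eta^2\tau))$.

Both failure probabilities are smaller than every negative power of $\tau$, so the failures contribute $o(1)$ beyond the wrong commitments already counted. Stage 1 costs at most $\sqrt\tau$. These terms are negligible because $C_\nu(\gamma\tau)\ge\tau\sum_{i\ne i^*}\Delta_i/d_i$. ■

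### Proof of Corollary 8

*Sufficiency.* Assume (6). By Theorem 7, it is enough to show that

$$C_\nu(y)=(1+o(1))\,y\sum_{i\ne i^*}\Delta_i/d_i.$$

The lower bound is immediate from the definition. For the upper bound, fix $\varepsilon>0$ and give each suboptimal arm a bin of capacity $(1+\varepsilon)y/d_i$.

Choose a period longer than every capacity, and go through all periods of at most its length in nonincreasing order of length. Put each period in a bin where it fits, and reject it if there is no such bin.

At the last rejection, let $x=O(y)$ be the largest remaining capacity. The rejected period is longer than $x$. So all periods of length at most $x$ come later, and all are accepted. The total capacity left at the end is at most $(K-1)x-F(x)$, which is at most $o(y)$ by (6).

For large $y$, each bin thus receives at least $y/d_i$. The total cost is at most $(1+\varepsilon)y\sum_{i\ne i^*}\Delta_i/d_i$, and $\varepsilon$ was arbitrary.

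*Necessity.* Suppose that the stated policy exists. For any $d>0$, take an instance with $K-1$ identical suboptimal arms of divergence $d$, and put $x=(\log f_N)/d$.

By Theorem 7(i), for each $\gamma<1$ there are $K-1$ disjoint sets of periods, each of length at least $\gamma x$, with total length at most $(1+o(1))(K-1)x$. For large $N$, each set has length at most $(1+K(1-\gamma))x$. Hence, for every $\varepsilon>0$, every $d>0$ and all large $N$,

$$F((1+\varepsilon)x)\ge(1-\varepsilon)(K-1)x\qquad\text{at }x=(\log f_N)/d.\tag{11}$$

Apply (11) to the finitely many values $d=(1+\varepsilon)^{-k}$, $k$ an integer, with $1\le(1+\varepsilon)^k\le\beta+1$. Since $\log f_{N+1}\le(\beta+1)\log f_N$, every large $y$ lies in $[x,(1+\varepsilon)x)$ for some $x$ satisfying (11). By monotonicity of $F$,

$$\frac{F((1+\varepsilon)y)}{(1+\varepsilon)y}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}(K-1).$$

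Letting $y\to\infty$ and then $\varepsilon\to0$ gives (6). ■
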